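\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\XX}{\boldsymbol{\xi}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\pphi}{\boldsymbol{\phi}}
\newcommand{\Pphi}{\boldsymbol{\Phi}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\bS}{\mathbb S}
\newcommand{\bI}{\mathbb I}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[Learning Stress Laws from Data]{Learning Stress Laws from Data: Relative Accuracy and Exact Extrapolation Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
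Gupta and Deo showed that a radial-angular splice, given the true tail parameters and the true angular law, approximates regularly varying densities in uniform relative error and Weibull-type densities in uniform log-relative error. We build a tail generator from $n$ observations alone and determine how deep it is accurate. For Weibull-type densities with a regularly varying prefactor and an exponent that is a finite sum of unknown powers, its uniform \emph{relative} error vanishes down to level $n^{-\kappa}$, for every $\kappa$. Under the original first-order assumptions alone, the relative error for heavy tails vanishes down to $n^{-\kappa}$, and the log-relative error for light tails vanishes down to $\exp(-(\log n)^\kappa)$. None of these three ranges can be enlarged by any method. If the unknown tail index is rational, the last two guarantees hold on the entire tail. The rationals can be replaced by any countable set of indices, and by no uncountable one.
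\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec:intro}
Stress tests ask about events that are much rarer than anything on record. A generator used for this purpose should give such an event the right probability, and should produce the right scenarios once the event is imposed. Both requirements are met when the ratio of the generated density to the true density is close to one far outside the sample.

\citet{GDa} study this ratio for their method SS-GEN, which joins an angular law to an explicit radial law above a threshold. They prove that the uniform relative error vanishes for regularly varying densities (their Theorem~3.1), and that the uniform log-relative error vanishes for Weibull-type densities (their Theorem~4.1). These theorems leave two gaps. First, they describe an idealized sampler that is given the tail index, the angular density and, for light tails, the directional decay rate. Second, log-relative accuracy allows the density to be wrong by an unbounded factor, and for the idealized sampler this happens already for a Gaussian vector with nonzero mean. We therefore ask: \emph{what accuracy can be reached from a sample alone, and how far into the tail?} Our answer has three parts.

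\noindent\textbf{i) Relative accuracy for light tails: }Suppose that along each ray the density is a regularly varying function times the exponential of a finite power sum. The powers, their number and their angular coefficients are all unknown. We construct a generator whose uniform relative error vanishes wherever the tail density exceeds $n^{-\kappa}$, for all $\kappa$ at once (Theorem~\ref{thm:rel}). Probabilities of that order are then estimated with ratio tending to one, and conditional stress laws converge in total variation, uniformly over Borel tail events (Theorem~\ref{thm:prob}).

\noindent\textbf{ii) The original guarantees without an oracle: }Under the first-order assumptions of \citet{GDa}, the generator has vanishing relative error down to $n^{-\kappa}$ for heavy tails, and vanishing log-relative error down to $\exp(-(\log n)^\kappa)$ for light tails. When the unknown index is rational, both statements hold uniformly on the whole tail, as for the idealized sampler (Theorems~\ref{thm:heavy} and~\ref{thm:log}). No rate of convergence to the limiting tail is assumed.

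\noindent\textbf{iii) Matching impossibility results: }No method can let $\kappa$ tend to infinity, however slowly, in any of the three ranges. No method is uniformly accurate on the whole tail for uncountably many indices. Finally, the first-order Weibull assumption alone does not permit the relative accuracy in \textbf{(i)} for any $\kappa>1$ (Theorem~\ref{thm:lower}).

\noindent\textbf{Literature review and positioning:} Three lines of work are relevant. The first concerns heavy tails. Pareto extrapolation with an estimated index goes back to \citet{Weissman}, and \citet{CEH} combine it with a kernel estimate of the angular density to estimate extreme risk regions. \citet{GDb} give a data-driven theory of heavy-tailed SS-GEN, with polynomial rates, under a second-order condition and assumed learning rates. The polynomial-depth part of our Theorem~\ref{thm:heavy} follows this classical pattern. What we add for heavy tails is the whole-tail statement and the two converses.

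The second concerns light tails. \citet{deValk} estimates probabilities of order $n^{-\kappa}$ consistently on the logarithmic scale, under a large deviation principle that does not require a density. \citet{WC} fit truncated Gamma radial laws above direction-dependent thresholds, and \citet{MMR} and \citet{DHPR} develop neural versions of this geometric approach. We borrow the direction-dependent threshold from that literature. We know of no earlier nonparametric guarantee of relative accuracy for multivariate Weibull-type densities at all polynomial depths. Table~\ref{tab:compare} lists the closest guarantees.

The third supplies our tools. Proposition~\ref{prop:extrap} is an elementary member of the Tur\'an--Nazarov family of inequalities (see \citealp{FY}). \citet{BSY} apply such an inequality to the difference between a fitted and a true exponential sum, as we do. Our rounding of the index is a variant of the test for rationality of a mean due to \citet{Cover}. The lower bounds perturb a density far in its tail, in the spirit of \citet{HW}, and randomize over infinitely many perturbations, as in \citet{Devroye}.

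\begin{table}[htbp]
\centering\small
\caption{Guarantees for light tails. Depth is the smallest density or probability covered, and $\kappa$ is an arbitrary constant.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
\textbf{Paper} & \textbf{From data?} & \textbf{Error} & \textbf{Depth}\\
\midrule
This paper, Assumption~\ref{a:exp} & yes & relative & $n^{-\kappa}$\\
This paper, Assumption~\ref{a:lt} & yes & log-relative & $\exp(-(\log n)^\kappa)$\\
\quad with rational index & yes & log-relative & whole tail\\
\citet{GDa} & no & log-relative & whole tail\\
\citet{deValk} & yes & log-relative & $n^{-\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Outline:} Section~\ref{sec:setup} gives the assumptions and the steps common to both regimes. Sections~\ref{sec:ht} and~\ref{sec:lt} treat heavy and light tails, and Section~\ref{sec:lower} shows that the ranges obtained are optimal. All proofs are in Appendix~\ref{sec:proofs}.

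\section{Problem Description and Assumptions}\label{sec:setup}
We observe independent copies $\XX_1,\dots,\XX_n$ of a vector $\XX\in\mathbb R^d$ with law $P$ and density $f$. Put $h=-\log f$, $R=\|\XX\|$ and $\Pphi=\XX/R$, with the Euclidean norm. Scenarios are wanted in a known closed cone $\cE$, whose set of unit vectors is $\bS$. The density need not vanish outside $\cE$. We assume that, for some $c_0>0$, the cells
\[
\cC(\zz,b)=\cE\cap\bigl(\zz+[-b/2,b/2]^d\bigr),\qquad \zz\in\cE,\ b>0,
\]
have volume $|\cC(\zz,b)|\ge c_0b^d$. This holds for every convex cone with nonempty interior, since then $\zz+\cE\subset\cE$.

\begin{assumption}[\textbf{Regularly varying data}]\label{a:ht}
There are $s>0$ and a continuous $\varphi^\star:\bS\to(0,\infty)$ such that $r^{s+d}f(r\pphi)\to\varphi^\star(\pphi)$ uniformly on $\bS$ as $r\to\infty$.
\end{assumption}

\begin{assumption}[\textbf{Weibull-type data}]\label{a:lt}
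There are $\gamma>0$ and a continuous $\Lambda^\star:\bS\to(0,\infty)$ such that $r^{-\gamma}h(r\pphi)\to\Lambda^\star(\pphi)$ uniformly on $\bS$ as $r\to\infty$.
\end{assumption}

These are the two assumptions of \citet{GDa} in polar form. We have made continuity of the limit explicit. It is used in their light-tailed proofs, and it is automatic when $f$ is continuous outside a ball. Relative accuracy for light tails will use one more condition, which may hold in some directions only.

\begin{assumption}[\textbf{Finite expansion on a compact set $U\subset\bS$}]\label{a:exp}
Assumption~\ref{a:lt} holds and, for large $r$ and all $\pphi$ in a neighborhood of $U$ in $\bS$,
\begin{equation}\label{eq:expansion}
f(r\pphi)=\ell(r\pphi)\,r^{\beta(\pphi)}\exp\Bigl(-\sum_{j=1}^J r^{\gamma_j}p_j(\log r,\pphi)\Bigr),\qquad 0<\gamma_1<\dots<\gamma_J=\gamma .
\end{equation}
Here $p_j(\cdot,\pphi)$ is a polynomial of degree less than $k_j$. Its coefficients and $\beta$ are H\"older continuous in $\pphi$, with some exponent $\alpha\in(0,1]$. The factor $\ell>0$ is slowly varying: $\ell(r'\pphi')/\ell(r\pphi)\to1$ along every sequence with $r\to\infty$, $\log(r'/r)$ bounded, $\pphi\in U$ and $\|\pphi'-\pphi\|\to0$. We call $m_0=2+\sum_jk_j$ the order of the expansion.
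\end{assumption}

The class is nonparametric in both radius and direction, and $\ell$ need not be continuous. It contains the following examples.
\begin{itemize}
\item With $U=\bS$: every density $e^{-p}$ with $p$ a polynomial whose leading form is positive, and so every nondegenerate Gaussian law.
\item With $U=\bS$: every density proportional to $y^{\beta}\exp(-y^\gamma)$, where $y=\|\Sigma^{-1/2}(\zz-\boldsymbol\mu)\|$. To see this, expand $y/r$ in powers of $1/r$.
\item Finite Gaussian mixtures, on any compact set of directions in which a single component minimizes $\pphi^\top\Sigma_k^{-1}\pphi$.
\end{itemize}

\noindent\textbf{The pilot model: }The data enter only through a probability measure $Q_n$ such that, for a known $a>0$, almost surely for all large $n$,
\begin{equation}\label{eq:pilot}
\sup_{\zz\in\cE,\ b>0}\bigl|Q_n(\cC(\zz,b))-P(\cC(\zz,b))\bigr|\le n^{-a}.
\end{equation}
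The empirical measure always qualifies, with $a=1/3$. Indeed, the cells are traces of boxes on a fixed set, so the Vapnik--Chervonenkis inequality bounds the probability that \eqref{eq:pilot} fails by $8(n+1)^{2d}\exp(-n^{1/3}/32)$, which is summable \citep[Chapters~12--13]{DGL}. A deep generative model also qualifies if it matches the empirical cell frequencies to polynomial accuracy, whatever its own tails are.

Fix radii $t_n\to\infty$ with $t_n\le\log\log n$, and let $\cT_n=\{\zz\in\cE:\|\zz\|>t_n\}$. Our guarantees concern $\cT_n$, since the assumptions say nothing about $f$ on bounded sets. Put $b_n=n^{-a/(4d)}$ and $D_n=(a/4)\log n$. The local estimate of $h$ and the threshold in direction $\pphi$ are
\begin{equation}\label{eq:H}
H(\zz)=-\log\frac{Q_n(\cC(\zz,b_n))}{|\cC(\zz,b_n)|},\qquad
\tau(\pphi)=\min\{r\in\mathbb N:\ r>t_n,\ H(r\pphi)\ge D_n\}.
\end{equation}
Write $W(r\pphi)=(s+d)\log r$ under Assumption~\ref{a:ht} and $W(r\pphi)=\Lambda^\star(\pphi)r^\gamma$ under Assumption~\ref{a:lt}, and set
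\[
\nu_n(\zz)=\sup_{\zz'\in\cC(\zz,b_n)}|h(\zz')-h(\zz)|+2c_0^{-1}n^{-a/4}.
\]

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{a:ht}, $\sup_{\cT_n}\nu_n\to0$. Under Assumption~\ref{a:lt}, $\sup_{\cT_n}\nu_n/W\to0$. In both cases, almost surely, $W(\tau(\pphi)\pphi)/D_n\to1$ uniformly on $\bS$, and for all large $n$,
\begin{equation}\label{eq:Herror}
|H(r\pphi)-h(r\pphi)|\le\nu_n(r\pphi)\qquad\text{for }\pphi\in\bS,\ t_n<r\le\tau(\pphi).
\end{equation}
\end{lemma}

The pilot can thus be trusted up to the threshold. In both regimes we take $\hat h(r\pphi)=H(r\pphi)$ for $t_n<r\le\tau(\pphi)$, and the task is to continue $\hat h$ beyond $\tau(\pphi)$. With $\hat f_n=e^{-\hat h}$ and $\hat p_n=\int_{\cT_n}\hat f_n$, the generated law is the splice
\begin{equation}\label{eq:splice}
\hat P_n(A)=(1-\hat p_n)\,Q_n(A\mid\cT_n^c)+\int_{A\cap\cT_n}\hat f_n(\zz)\,d\zz .
\end{equation}
If a step of the construction is undefined, or if $\hat p_n>1$, we return $Q_n$. The proofs show that almost surely this happens for finitely many $n$ only.

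\noindent\textbf{Rounding the index: }Any nonzero error in the tail index destroys uniform accuracy on the whole tail. We therefore round the estimated index, in a way that costs nothing when the rounding is wrong. Fix a countable set $\bI=\{\iota_1,\iota_2,\dots\}\subset(0,\infty)$, for instance the positive rationals. For $\eta>0$, let $[x]_\eta=\iota_j$ for the least $j\le1/\eta$ with $|x-\iota_j|\le\eta/j$, and let $[x]_\eta=x$ if there is no such $j$.

\begin{lemma}\label{lem:round}
If $\eta_n\to0$ and $x_n-x=o(\eta_n)$, then $[x_n]_{\eta_n}-x=o(\eta_n)$. If also $x\in\bI$, then $[x_n]_{\eta_n}=x$ for all large $n$.
\end{lemma}

Fix a direction $\pphi_0\in\bS$, and put $\tau_0=\tau(\pphi_0)$ and $\eta_n=1/\log\tau_0$. Our index estimates are
\begin{equation}\label{eq:index}
\hat s=\Bigl[2\eta_n\bigl(H(\tau_0\pphi_0)-H(\sqrt{\tau_0}\,\pphi_0)\bigr)-d\Bigr]_{\eta_n},\qquad
\hat\gamma=\Bigl[2\eta_n\log\frac{H(\tau_0\pphi_0)}{H(\sqrt{\tau_0}\,\pphi_0)}\Bigr]_{\eta_n}.
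\end{equation}
The regime need not be known. By Lemma~\ref{lem:pilot}, $\log\tau_0\asymp\log n$ under Assumption~\ref{a:ht} and $\log\tau_0\asymp\log\log n$ under Assumption~\ref{a:lt}. Comparing $\log\tau_0$ with $\sqrt{\log n}$ therefore eventually selects the right one of the two constructions below.

\section{Simulation of Heavy Tailed Distributions}\label{sec:ht}
Under Assumption~\ref{a:ht} we continue each ray by a Pareto law:
\begin{equation}\label{eq:ht}
\hat h(r\pphi)=H(\tau(\pphi)\pphi)+(\hat s+d)\log\bigl(r/\tau(\pphi)\bigr),\qquad r>\tau(\pphi).
\end{equation}

\begin{theorem}\label{thm:heavy}
Let Assumption~\ref{a:ht} hold, and let $\hat f_n$ be given by \eqref{eq:ht}. Almost surely, for every $\kappa>0$,
\begin{equation}\label{eq:heavy}
\sup_{\zz\in\cT_n:\ f(\zz)\ge n^{-\kappa}}\left|\frac{f(\zz)}{\hat f_n(\zz)}-1\right|\to0.
\end{equation}
If $s\in\bI$, the supremum may be taken over all of $\cT_n$.
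\end{theorem}

The last statement is the tail conclusion of Theorem~3.1 of \citet{GDa}, with neither the index nor the angular law supplied. Algorithm~\ref{alg:ht} collects the steps.

\begin{algorithm}[h]
\caption{Data-driven tail sampler for regularly varying data}\label{alg:ht}
\KwIn{Pilot $Q_n$, exponent $a$, radius $t_n$}
\textbf{I) Training Step:} Compute $H$, $\tau$ and $\hat s$ from \eqref{eq:H} and \eqref{eq:index}. Continue $\hat h$ by \eqref{eq:ht}.

\textbf{II) Generation Step:} Draw $\Pphi^*\in\bS$ with density proportional to $\int_{t_n}^\infty r^{d-1}\hat f_n(r\pphi)\,dr$. Then draw $R^*>t_n$ with density proportional to $r^{d-1}\hat f_n(r\Pphi^*)$.

\textbf{Output:} $R^*\Pphi^*$, which has law $\hat P_n(\cdot\mid\cT_n)$.
\end{algorithm}

\section{Simulation of Weibullian Distributions}\label{sec:lt}
A Gamma-type radial law does not give relative accuracy, even with exact parameters. Let $\XX\sim N(\boldsymbol\mu,I)$ with $\|\boldsymbol\mu\|=1$. At the point $r\boldsymbol\mu$, $r>t$, the idealized density of \citet{GDa} with threshold $t$, divided by the true density, equals
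\[
e^{-r}\,\frac{\int_t^\infty y^{d-1}e^{y-y^2/2}\,dy}{\int_t^\infty y^{d-1}e^{-y^2/2}\,dy}=(1+o(1))\,e^{t-r},\qquad t\to\infty .
\]
This tends to zero at $r=2t$. The lower-order terms of $h$ must therefore be extrapolated too. They may be very hard to separate from one another, but we only need to extrapolate their sum.

Let $\partial=d/dx$. Let $\cG_k(B)$ be the set of functions $g:\mathbb R\to\mathbb R$ with $\prod_{j=1}^k(\partial-\lambda_j)g=0$ for some $\lambda_1,\dots,\lambda_k\in[-B,B]$. In the variable $r=e^x$ these are sums of powers of $r$ times polynomials in $\log r$. The class is translation invariant and increases with $k$ and $B$, and $\cG_k(B)-\cG_l(B)\subset\cG_{k+l}(B)$.

\begin{proposition}\label{prop:extrap}
For $k\ge1$ and $B,K>0$ there is a constant $C(k,B,K)$ such that every $g\in\cG_k(B)$ satisfies
\[
\max_{0\le i<k}|g^{(i)}(0)|+\sup_{0\le x\le K}|g(x)|\le C(k,B,K)\max_{0\le i<k}|g(-i/k)|.
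\]
\end{proposition}

The constant does not depend on the gaps between the exponents. Moreover, for Weibull-type tails, level $n^{-\kappa}$ is only a bounded distance from the threshold in the variable $\log r$. A fit made just below the threshold can thus be carried to that level at the price of a constant factor.

Fix an order $m\ge1$. For each direction put $x_i=-i/(2m)$ and $y_i=H(\tau(\pphi)e^{x_i}\pphi)$, $0\le i<2m$, and define
\begin{equation}\label{eq:fit}
\hat g_{\pphi}\in\operatorname*{arg\,min}_{g\in\cG_m(\hat\gamma+1)}\ \max_i|y_i-g(x_i)|,\qquad
g^0_{\pphi}(x)=y_0e^{\hat\gamma x},\qquad
\zeta_{\pphi}=\max_i\frac{|y_i-g^0_{\pphi}(x_i)|}{y_0}.
\end{equation}
If $g$ is parametrized by its roots and its initial values at $0$, the objective is continuous, and its sublevel sets are compact by Proposition~\ref{prop:extrap}. We take the lexicographically first minimizer. To control the fit very far out, we confine it to a band around the one-term curve $g^0_{\pphi}$. With $\delta_{\pphi}=\min\{1/2,\sqrt{\zeta_{\pphi}}\}$, set
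\begin{equation}\label{eq:lt}
\hat h(\tau(\pphi)e^x\pphi)=\operatorname{median}\bigl\{(1-\delta_{\pphi})g^0_{\pphi}(x),\ \hat g_{\pphi}(x),\ (1+\delta_{\pphi})g^0_{\pphi}(x)\bigr\},\qquad x>0.
\end{equation}

\begin{theorem}\label{thm:log}
Let Assumption~\ref{a:lt} hold, and let $\hat f_n$ be given by \eqref{eq:lt} with any order $m$, possibly data-dependent. Almost surely, for every $\kappa>0$,
\begin{equation}\label{eq:log}
\sup_{\zz\in\cT_n:\ f(\zz)\ge\exp(-(\log n)^\kappa)}\left|\frac{\log f(\zz)}{\log\hat f_n(\zz)}-1\right|\to0.
\end{equation}
If $\gamma\in\bI$, the supremum may be taken over all of $\cT_n$.
\end{theorem}

This removes the oracle from Theorem~4.1 of \citet{GDa}. At polynomial depths the same density obeys a much finer bound. Write $\rho_n=(\log n)^{1/\gamma}$.

\begin{proposition}\label{prop:oracle}
Let Assumption~\ref{a:lt} hold, and fix $m$ and $\kappa$. There is a constant $C$ such that almost surely, for all large $n$ and all $\pphi\in\bS$,
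\begin{equation}\label{eq:oracle}
\sup_{\substack{r>t_n\\ f(r\pphi)\ge n^{-\kappa}}}\left|\log\frac{f(r\pphi)}{\hat f_n(r\pphi)}\right|
\le C\inf_{g\in\cG_m(\gamma)}\ \sup_{\rho_n/C\le r\le C\rho_n}|h(r\pphi)-g(\log r)|
+C\sup_{t_n<r\le C\rho_n}\nu_n(r\pphi).
\end{equation}
\end{proposition}

For example, if $h$ is a polynomial of degree $\gamma<m$, the first term is zero and the relative error is $O(n^{-c})$ for every $c<a/(4d)$. The order can also be chosen from the data. Let
\begin{equation}\label{eq:order}
\hat m=2+\min\Bigl\{k\ge1:\ \sup_{\pphi\in\bS}\ \inf_{g\in\cG_k(\hat\gamma+1)}\ \sup_{-1\le x\le0}|H(\tau(\pphi)e^x\pphi)-g(x)|<1\Bigr\},
\end{equation}
with $\hat m=2$ if no $k$ qualifies. The following is our main result.

\begin{theorem}\label{thm:rel}
Let Assumption~\ref{a:exp} hold on $U$, and let $\hat f_n$ be given by \eqref{eq:lt} with a fixed $m\ge m_0$. Almost surely, for every $\kappa>0$,
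\begin{equation}\label{eq:rel}
\sup_{\pphi\in U}\ \sup_{r>t_n:\ f(r\pphi)\ge n^{-\kappa}}\left|\frac{f(r\pphi)}{\hat f_n(r\pphi)}-1\right|\to0 .
\end{equation}
If $U=\bS$, the same holds with $m=\hat m$, so that no bound on the order is needed.
\end{theorem}

Algorithm~\ref{alg:lt} does not use $U$. With a fixed order it is accurate in ratio wherever an expansion of that order exists, and it keeps the guarantee of Theorem~\ref{thm:log} in all other directions.

\begin{algorithm}[h]
\caption{Data-driven tail sampler for Weibull-type data}\label{alg:lt}
\KwIn{Pilot $Q_n$, exponent $a$, radius $t_n$, order $m$ (by default $\hat m$)}
\textbf{I) Training Step:} Compute $H$, $\tau$ and $\hat\gamma$ from \eqref{eq:H} and \eqref{eq:index}. Along each ray, solve \eqref{eq:fit} and continue $\hat h$ by \eqref{eq:lt}.

\textbf{II) Generation Step:} As in Algorithm~\ref{alg:ht}.
\end{algorithm}

Theorem~\ref{thm:rel} also reaches heavy tails outside Assumption~\ref{a:ht}. Suppose that, uniformly on $\bS$,
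\[
f(r\pphi)\sim c(\pphi)\,r^{-d-s(\pphi)}(\log r)^{\beta(\pphi)},
\]
with $c>0$ continuous and with $s>0$ and $\beta$ H\"older continuous. The density of $\log(1+R)\,\Pphi$ at $y\pphi$ is then asymptotic to $c(\pphi)y^{\beta(\pphi)-d+1}e^{-s(\pphi)y}$, which satisfies Assumption~\ref{a:exp}. Density ratios are unchanged by a change of variables. Running Algorithm~\ref{alg:lt} on the transformed sample therefore gives relative accuracy at all polynomial depths, with a tail index that varies with direction.

\noindent\textbf{Application to Tail Probabilities and Stress Laws:} For a Borel set $A\subset\cT_n$ with $P(A)>0$, let
\[
\mathrm{err}_n(A)=\frac1{P(A)}\int_A|\hat f_n(\zz)-f(\zz)|\,d\zz .
\]
This quantity bounds both $|\hat P_n(A)/P(A)-1|$ and the total variation distance between $\hat P_n(\cdot\mid A)$ and $P(\cdot\mid A)$.

\begin{theorem}\label{thm:prob}
Almost surely, for every $\kappa>0$, the following limits hold uniformly over the indicated Borel sets $A\subset\cT_n$.
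\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:heavy}, $\mathrm{err}_n(A)\to0$ over sets with $P(A)\ge n^{-\kappa}$.
\item[(ii)] In the setting of Theorem~\ref{thm:log}, $\log\hat P_n(A)/\log P(A)\to1$ over sets with $P(A)\ge\exp(-(\log n)^\kappa)$.
\item[(iii)] In the setting of Theorem~\ref{thm:rel}, $\mathrm{err}_n(A)\to0$ over sets with $P(A)\ge n^{-\kappa}$ and $\mathbb P(\Pphi\notin U\mid\XX\in A)\le n^{-1/\kappa}$.
\end{enumerate}
If the tail index lies in $\bI$, then (i) and (ii) require only $P(A)>0$.
\end{theorem}

The second condition in (iii) is void when $U=\bS$. The theorem covers stress regions $\{\zz\in\cE:L(\zz)>u\}\subset\cT_n$ for any measurable loss $L$, even one chosen after seeing the data. In particular, (ii) does not need the asymptotic homogeneity of $L$ assumed in Theorem~4.2(ii) of \citet{GDa}.

\section{Limits of Extrapolation}\label{sec:lower}
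Let $\tilde f_n$ be any sequence of density estimators based on $\XX_1,\dots,\XX_n$, possibly randomized. We say that it \emph{fails for $f$ in relative error at depth $p_n$} if
\[
\limsup_{n\to\infty}\ \mathbb P\Bigl(\sup_{\zz\in\cT_n:\ f(\zz)\ge p_n}\bigl|f(\zz)/\tilde f_n(\zz)-1\bigr|>\tfrac12\Bigr)\ge\tfrac12 .
\]
Failure in log-relative error is defined in the same way with $\log f/\log\tilde f_n$. The density $f$ does not change with $n$, so the following statements are direct converses of the preceding theorems.

\begin{theorem}\label{thm:lower}
Let $\tilde f_n$ be any sequence of estimators, and let $\kappa_n\to\infty$.
\begin{enumerate}
\item[(i)] It fails in relative error at depth $n^{-\kappa_n}$ for some $f$ satisfying Assumption~\ref{a:ht}. It also does so for some $f$ satisfying Assumption~\ref{a:exp} on $\bS$, with $m_0=3$ and any prescribed $\gamma$.
\item[(ii)] It fails in log-relative error at depth $\exp(-(\log n)^{\kappa_n})$ for some $f$ satisfying Assumption~\ref{a:lt}.
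\item[(iii)] For every $\gamma>0$ and $\kappa>1$, it fails in relative error at depth $n^{-\kappa}$ for some $f$ with $h(\zz)=\|\zz\|^\gamma+O(1)$ on $\cE$.
\item[(iv)] There are at most countably many $s$ such that $\sup_{\cT_n}|f/\tilde f_n-1|\to0$ in probability for at least one $f$ satisfying Assumption~\ref{a:ht} with index $s$. The same holds for $\gamma$, Assumption~\ref{a:lt} and log-relative error.
\end{enumerate}
\end{theorem}

By (iii), Theorem~\ref{thm:rel} cannot hold under Assumption~\ref{a:lt} alone, even if $\gamma$ and $\Lambda^\star$ are known. It becomes false for every method if $\ell$ is only required to be bounded away from zero and infinity.

Our last result explains why the threshold depends on the direction. \citet{GDa} propose training on the exceedances of a single radius whose exceedance probability is $n^{-q}$, for some $q\in(0,1)$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\Lambda^\star$.

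\begin{proposition}\label{prop:sphere}
Let Assumption~\ref{a:lt} hold with $P(\cE)=1$, and let $\mathbb P(R>\bar t_n)=n^{-q}$, where $\lambda_-/\lambda_+<q<1$. There is a density $f'$, satisfying Assumption~\ref{a:lt} with the same $\gamma$, such that no estimator using only the observations with $\|\XX_i\|>\bar t_n$ satisfies \eqref{eq:log} with $\kappa=2$ in probability for both $f$ and $f'$.
\end{proposition}

For a standard bivariate Gaussian vector with correlation $0.8$, the proposition applies to every $q\in(1/9,1)$.

\section{Conclusion}
The guarantees of idealized SS-GEN can be obtained from data, on the whole tail for a countable set of indices and up to an exact horizon in general. Fitting several radial terms at once turns the light-tailed guarantee from a logarithmic one into a relative one at every polynomial depth. These results are asymptotic and concern a fixed dimension. We have not studied the computational cost of the samplers or their behavior in small samples.

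\appendix
\section{Proofs}\label{sec:proofs}
The proofs for Sections~\ref{sec:setup}--\ref{sec:lt} are deterministic. We fix an outcome on which \eqref{eq:pilot} holds for all large $n$, and take $n$ large.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:pilot}:} For $r>t_n$, every point of $\cC(r\pphi,b_n)$ has the form $r'\pphi'$ with $\pphi'\in\bS$ and
\begin{equation}\label{eq:cell}
|r'-r|\le\sqrt d\,b_n,\qquad\|\pphi'-\pphi\|\le\sqrt d\,b_n/r.
\end{equation}
The functions $\varphi^\star$ and $\Lambda^\star$ are uniformly continuous and bounded away from zero, so the claims about $\nu_n$ follow from the assumptions.

Define $\bar h$ like $H$, with $P$ in place of $Q_n$. Since $e^{-\bar h(\zz)}$ is the average of $f$ over $\cC(\zz,b_n)$, the difference $|\bar h(\zz)-h(\zz)|$ is at most the first term of $\nu_n(\zz)$. In particular $\bar h/W\to1$ uniformly on $\cT_n$. By \eqref{eq:pilot},
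\[
|e^{-H}-e^{-\bar h}|\le n^{-a}/(c_0b_n^d)=c_0^{-1}e^{-3D_n}.
\]
Dividing by the larger of $e^{-H}$ and $e^{-\bar h}$ gives
\begin{equation}\label{eq:HH}
\min\{H,\bar h\}\le2D_n\quad\Longrightarrow\quad|H-\bar h|\le2c_0^{-1}e^{-D_n}=2c_0^{-1}n^{-a/4}.
\end{equation}

Fix $\varepsilon\in(0,1/2)$. By \eqref{eq:HH}, on $\cT_n$ the inequality $W\le(1-\varepsilon)D_n$ implies $H<D_n$, and $H<D_n$ implies $W<(1+\varepsilon)D_n$. Along each ray $W$ increases to infinity, and $W=o(D_n)$ at the first integer above $t_n$. Hence $\tau=\tau(\pphi)$ is finite, $\tau-1>t_n$, and
\[
W(\tau\pphi)>(1-\varepsilon)D_n,\qquad W((\tau-1)\pphi)<(1+\varepsilon)D_n .
\]
The ratio of the two left-hand sides tends to one, so $W(\tau\pphi)/D_n\to1$ uniformly. It follows that $\bar h(r\pphi)\le2D_n$ for $t_n<r\le\tau$, and \eqref{eq:HH} gives \eqref{eq:Herror}.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:round}:} Call $j$ eligible if $j\le1/\eta_n$ and $|x_n-\iota_j|\le\eta_n/j$. A fixed $j$ with $\iota_j\ne x$ is eventually ineligible, and a fixed $j$ with $\iota_j=x$ is eventually eligible. This proves both claims when $x\in\bI$. If $x\notin\bI$, then for each $N$ all $j\le N$ are eventually ineligible, and from then on $|[x_n]_{\eta_n}-x_n|\le\eta_n/N$.\qed

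\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:heavy}:} Uniformly on $\cT_n$,
\[
h(r\pphi)=(s+d)\log r-\log\varphi^\star(\pphi)+o(1).
\]
By Lemma~\ref{lem:pilot}, $H$ has the same expansion for $t_n<r\le\tau(\pphi)$, and $\log\tau_0\asymp\log n$. In particular $\sqrt{\tau_0}>t_n$, so the quantity rounded in the definition of $\hat s$ is $s+o(\eta_n)$. Lemma~\ref{lem:round} gives $\hat s-s=o(1/\log n)$, and $\hat s=s$ eventually if $s\in\bI$. Now \eqref{eq:ht} yields, uniformly on $\cT_n$,
\begin{equation}\label{eq:htdiff}
\hat h(r\pphi)-h(r\pphi)=(\hat s-s)\log_+\bigl(r/\tau(\pphi)\bigr)+o(1),
\end{equation}
where $\log_+=\max\{\log,0\}$. If $s\in\bI$, the first term is eventually zero. In general it is $o(1)$ where $f\ge n^{-\kappa}$, because there $\log r=O(\log n)$. This proves both claims.

For later use, \eqref{eq:htdiff} also gives
\begin{equation}\label{eq:htenv}
f(\zz)+\hat f_n(\zz)\le C\|\zz\|^{-d-s/2}\qquad\text{on }\cT_n,
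\end{equation}
so $\hat p_n\to0$. A fixed cell of positive probability eventually lies in $\cT_n^c$, so $Q_n(\cT_n^c)>0$. Thus \eqref{eq:splice} is well defined.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:extrap}:} We first show that a nonzero $g\in\cG_k(B)$ has at most $k-1$ real zeros. This is clear for $k=1$. If $k>1$ and $g$ has $k$ zeros, Rolle's theorem applied to $e^{-\lambda_kx}g$ shows that $(\partial-\lambda_k)g\in\cG_{k-1}(B)$ has $k-1$ zeros. By induction it vanishes identically. Then $g$ is a multiple of $e^{\lambda_kx}$ and has a zero, so $g=0$.

For $\lambda\in[-B,B]^k$ and $v\in\mathbb R^k$, let $g_{\lambda,v}$ be the solution with roots $\lambda$ and $(g^{(i)}(0))_{i<k}=v$. The value $g_{\lambda,v}(x)$ is linear in $v$ and continuous in $(\lambda,v,x)$. On the compact set $[-B,B]^k\times\{\|v\|=1\}$, the left side of the claimed inequality is bounded, while $\max_i|g_{\lambda,v}(-i/k)|$ is continuous and positive. Their ratio is therefore bounded, and homogeneity in $v$ finishes the proof.\qed

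\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:log}:} By Lemma~\ref{lem:pilot}, uniformly in $\pphi$,
\begin{equation}\label{eq:ltH}
\tau(\pphi)\asymp\rho_n,\qquad H(r\pphi)=(1+o(1))\Lambda^\star(\pphi)r^\gamma\quad\text{for }t_n<r\le\tau(\pphi).
\end{equation}
This settles the range $r\le\tau(\pphi)$. Since $\sqrt{\tau_0}>t_n$, the ratio of the two values of $H$ in \eqref{eq:index} is $(1+o(1))\tau_0^{\gamma/2}$. Lemma~\ref{lem:round} gives $\hat\gamma-\gamma=o(1/\log\log n)$, and $\hat\gamma=\gamma$ eventually if $\gamma\in\bI$.

All nodes $x_i$ lie in $[-1,0]$, and $\tau(\pphi)/e>t_n$. So \eqref{eq:ltH} gives $y_i/y_0=e^{\gamma x_i}+o(1)$ uniformly in $i$, $m$ and $\pphi$, and hence
\begin{equation}\label{eq:zeta}
\sup_{\pphi\in\bS}\zeta_{\pphi}\to0 .
\end{equation}
By \eqref{eq:lt}, \eqref{eq:ltH} and \eqref{eq:zeta}, uniformly over $\pphi\in\bS$ and all $r>\tau(\pphi)$,
\begin{equation}\label{eq:ltratio}
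\frac{\hat h(r\pphi)}{h(r\pphi)}=(1+o(1))\bigl(r/\tau(\pphi)\bigr)^{\hat\gamma-\gamma}.
\end{equation}
If $\gamma\in\bI$, the last factor is eventually one. In general it tends to one uniformly where $h\le(\log n)^\kappa$, because there $\log r=O(\log\log n)$. This proves both claims.

For later use, note that $\hat\gamma\ge\gamma/2$ eventually. Then \eqref{eq:ltH} and \eqref{eq:ltratio} give, for some $c>0$,
\begin{equation}\label{eq:ltenv}
\min\{h,\hat h\}(r\pphi)\ge c(r/\rho_n)^{\gamma/2}\log n\ \ \text{for }r>\tau(\pphi),
\qquad
\min\{h,\hat h\}(r\pphi)\ge r^{\gamma/2}\ \ \text{for }r>t_n.
\end{equation}
In particular $\hat p_n\to0$, and \eqref{eq:splice} is well defined as before.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:oracle}:} Write $\tau=\tau(\pphi)$. By \eqref{eq:ltH} there is a constant $K>0$ such that $r>t_n$ and $f(r\pphi)\ge n^{-\kappa}$ imply $r\le e^K\tau$. Let $C_*=C(2m,\gamma+2,K)$ be the constant of Proposition~\ref{prop:extrap}. Choose $C\ge2C_*+1$ so large that $[\tau/e,e^K\tau]\subset[\rho_n/C,C\rho_n]$ for all $\pphi$ and all large $n$. We may assume $\hat\gamma>0$ and $\gamma\le\hat\gamma+1\le\gamma+2$. The range $r\le\tau$ is covered by \eqref{eq:Herror}, so consider $r=\tau e^x$ with $0<x\le K$.

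We first show that the band in \eqref{eq:lt} is inactive there. The curve $g^0_{\pphi}$ is a competitor in \eqref{eq:fit}, with residual $\zeta_{\pphi}y_0$. Hence $|\hat g_{\pphi}-g^0_{\pphi}|\le2\zeta_{\pphi}y_0$ at the $2m$ nodes. The difference lies in $\cG_{2m}(\gamma+2)$, so on $[0,K]$,
\[
|\hat g_{\pphi}-g^0_{\pphi}|\le2C_*\zeta_{\pphi}y_0\le\delta_{\pphi}\,g^0_{\pphi},
\]
where the last step uses \eqref{eq:zeta} and $g^0_{\pphi}\ge y_0$. Thus $\hat h(\tau e^x\pphi)=\hat g_{\pphi}(x)$ for $0<x\le K$.

Now take any $g\in\cG_m(\gamma)$, and let $\Delta$ and $\nu$ be the two suprema on the right of \eqref{eq:oracle}. The translate $g_\tau=g(\log\tau+\cdot)$ is also a competitor in \eqref{eq:fit}, and its residual is at most $\Delta+\nu$ by \eqref{eq:Herror}. The same argument gives $|\hat g_{\pphi}-g_\tau|\le2C_*(\Delta+\nu)$ on $[0,K]$. Therefore
\[
|\hat h(\tau e^x\pphi)-h(\tau e^x\pphi)|\le2C_*(\Delta+\nu)+\Delta\le C(\Delta+\nu).
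\]
Taking the infimum over $g$ completes the proof.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rel}:} Put
\[
G_{\pphi}(x)=\sum_je^{\gamma_jx}p_j(x,\pphi),\qquad k(\pphi)=\sum_j\bigl(1+\deg p_j(\cdot,\pphi)\bigr),
\]
with $\deg0=-1$. The monic constant-coefficient operator of least order that annihilates $G_{\pphi}$ is $\prod_j(\partial-\gamma_j)^{1+\deg p_j(\cdot,\pphi)}$, and its order is $k(\pphi)$. Let $k_*=\max_Uk(\pphi)$, so that $1\le k_*\le m_0-2$.

\smallskip
\noindent\textbf{Fixed order.} We prove \eqref{eq:rel} for every fixed $m\ge k_*+2$. For $\pphi\in U$, the function
\[
g(x)=G_{\pphi}(x)-\beta(\pphi)x-\log\ell(\rho_n\pphi)
\]
belongs to $\cG_{k_*+2}(\gamma)$, and $h(r\pphi)-g(\log r)=\log\bigl(\ell(\rho_n\pphi)/\ell(r\pphi)\bigr)$. By slow variation, the first term of \eqref{eq:oracle} tends to zero uniformly on $U$.

For the second term, let $\pphi\in U$ and $t_n<r\le C\rho_n$. By \eqref{eq:cell}, the expansion \eqref{eq:expansion} is valid on the whole cell $\cC(r\pphi,b_n)$. On this cell $\log\ell$ varies by $o(1)$, uniformly. The remaining part of $h$ varies by $O(\rho_n^{\gamma+1}b_n^\alpha)$, by H\"older continuity. This tends to zero, because $\rho_n$ is a power of $\log n$ and $b_n$ is a negative power of $n$. Proposition~\ref{prop:oracle} now gives \eqref{eq:rel}.

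\smallskip
\noindent\textbf{Selected order.} Let $U=\bS$. It suffices to show that $k_*+2\le\hat m\le k_*+4$ eventually, since the first part applies to each of these three orders. The two estimates just proved, together with \eqref{eq:Herror}, show that $k=k_*+2$ eventually qualifies in \eqref{eq:order}. This is the upper bound.

For the lower bound, suppose that some $k<k_*$ qualifies for infinitely many $n$, and restrict to those $n$. Fix $\pphi$ with $k(\pphi)=k_*$, and write $G=G_{\pphi}$ and $X=\log\tau(\pphi)\to\infty$. Summing the increments of $\log\ell$ over intervals $[r,er]$ shows that $\log\ell(r\pphi)=O(\log r)$. Hence there is $g\in\cG_{k_*-1}(\gamma+2)$, depending on $n$, such that
\[
u:=G(X+\cdot)-g=O(X)\qquad\text{on }[-1,0].
\]
Since $u\in\cG_{2k_*-1}(\gamma+2)$, Proposition~\ref{prop:extrap} gives $u^{(i)}(0)=O(X)$ for $i\le2k_*-2$.

Let $\pi$ be a monic polynomial of degree $k_*-1$, with roots in $[-\gamma-2,\gamma+2]$, such that $\pi(\partial)g=0$. Put $w=\pi(\partial)G$ and $v(x)=(w^{(i)}(x))_{i<k_*}$. Then $w(X+\cdot)=\pi(\partial)u$, so $v(X)=O(X)$. The function $w$ solves the minimal differential equation of $G$. Thus $v'=Mv$ for a fixed companion matrix $M$ whose eigenvalues are among the $\gamma_j>0$. It follows that
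\[
v(0)=e^{-XM}v(X)\to0 .
\]
On the other hand, $w\ne0$ for every monic $\pi$ of degree $k_*-1$, by minimality of $k(\pphi)$. So $\|v(0)\|$ is a positive continuous function of the roots of $\pi$. These range over a compact set, so $\|v(0)\|$ is bounded away from zero. This is a contradiction.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:prob}:} In each case we choose a radius $r_n$ and put $A'=A\cap\{\|\zz\|\le r_n\}$.

\smallskip
\noindent\textbf{Part (i).} If $s\in\bI$, the claim is immediate from Theorem~\ref{thm:heavy}. Otherwise take $r_n=n^{2(\kappa+1)/s}$. By \eqref{eq:htenv}, $\int_{A\setminus A'}(f+\hat f_n)=O(n^{-\kappa-1})=o(P(A))$. On $A'$ we have $f\ge n^{-\kappa'}$ for a constant $\kappa'$, so $|\hat f_n-f|=o(1)f$ there by Theorem~\ref{thm:heavy}.

\smallskip
\noindent\textbf{Part (ii).} Take $r_n=\infty$ if $\gamma\in\bI$, and $r_n=(\log n)^{2(\kappa+1)/\gamma}$ otherwise. In the second case \eqref{eq:ltenv} gives
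\[
\int_{A\setminus A'}(f+\hat f_n)=O\bigl(\exp(-(\log n)^{\kappa+1}/2)\bigr),
\]
so in both cases this integral is eventually at most $P(A)^2$. Also, in the second case $h\le(\log n)^{2\kappa+3}$ on $A'$. So Theorem~\ref{thm:log} applies on $A'$ in both cases.

Fix $\varepsilon\in(0,1/4)$. Eventually $\hat f_n\le f^{1-\varepsilon}$ and $f\le\hat f_n^{1-\varepsilon}$ on $A'$. By \eqref{eq:ltenv}, the integrals of $f^{1/2}$ and $\hat f_n^{1/2}$ over $\cT_n$ are eventually at most one. H\"older's inequality gives
\[
\hat P_n(A')\le\int_{A'}f^{1-2\varepsilon}\,(f^{1/2})^{2\varepsilon}\le P(A')^{1-2\varepsilon},
\]
and likewise $P(A')\le\hat P_n(A')^{1-2\varepsilon}$. Since $P(A)\le P(\cT_n)\to0$, we obtain
\[
\bigl(P(A)/2\bigr)^{1/(1-2\varepsilon)}\le\hat P_n(A)\le2P(A)^{1-2\varepsilon}.
\]
Take logarithms, let $n\to\infty$, and then let $\varepsilon\to0$.

\smallskip
\noindent\textbf{Part (iii).} Take $r_n=K\rho_n$ with $K$ a large constant. By the first bound in \eqref{eq:ltenv},
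\[
\int_{A\setminus A'}(f+\hat f_n)\le C\rho_n^d\int_K^\infty y^{d-1}n^{-cy^{\gamma/2}}dy=O\bigl(\rho_n^d\,n^{-cK^{\gamma/2}/2}\bigr)=o(n^{-\kappa}).
\]
On $A'$ we again have $f\ge n^{-\kappa'}$ for a constant $\kappa'$. The part of $A'$ with direction in $U$ contributes $o(P(A))$ to $\int_A|\hat f_n-f|$, by Theorem~\ref{thm:rel}. On the rest of $A'$, Theorem~\ref{thm:log} gives $|\hat h-h|=o(\log n)$, so $|\hat f_n-f|\le n^{o(1)}f$. That part contributes at most $n^{o(1)-1/\kappa}P(A)$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} Parts (i)--(iii) share one argument.

\smallskip
\noindent\textbf{Reduction.} For $\theta\in\{0,1\}^{\mathbb N}$ we use radial densities $f_\theta(\zz)=Z_\theta^{-1}\exp(-v_\theta(\|\zz\|))\mathbf 1_{\cE}(\zz)$, with $\log Z_\theta$ bounded uniformly in $\theta$. Let $\theta^k$ be $\theta$ with its $k$th coordinate flipped. We shall choose sample sizes $n_k\uparrow\infty$, radii $a_k$ and points $\zz_k$ with the following properties, uniformly in $\theta$.
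\begin{enumerate}
\item[(a)] $v_\theta=v_{\theta^k}$ on $[0,a_k]$, and $n_k\mathbb P_\theta(R>a_k)\to0$.
\item[(b)] For large $k$, $\zz_k\in\cT_{n_k}$ and $f_\theta(\zz_k)$ is at least the stated depth at $n=n_k$.
\item[(c)] For large $k$, $f_\theta(\zz_k)/f_{\theta^k}(\zz_k)\notin[1/3,3]$. In part (ii) this is required of the ratio of the logarithms.
\end{enumerate}
Let $S_k(\theta)$ be the event that the error of $\tilde f_{n_k}$ at $\zz_k$, measured against $f_\theta$, is at most $1/2$. By (c), $S_k(\theta)$ and $S_k(\theta^k)$ are disjoint. By (a), the samples of size $n_k$ under $\theta$ and $\theta^k$ have the same law given that all radii are at most $a_k$, and this event has probability $1-o(1)$ under both. Hence
\[
\mathbb P_\theta(S_k(\theta))+\mathbb P_{\theta^k}(S_k(\theta^k))\le1+o(1).
\]
Average over independent fair bits $\theta_j$. Fatou's lemma shows that the mean of $\liminf_k\mathbb P_\theta(S_k(\theta))$ is at most $1/2$. So this lower limit is at most $1/2$ for some $\theta$, and by (b) the estimator fails for $f_\theta$.

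\smallskip
\noindent\textbf{Parts (i) and (ii).} Choose increasing $n_k\ge4$ with $\kappa_{n_k}\ge8^k$. For numbers $X_k\ge1$ given below and $x\ge0$, let
\[
u_\theta(x)=x+\sum_{k\ge1}\theta_k2^{-k}(x/X_k-1)_+ .
\]
Then $x\le u_\theta(x)\le2x$. Since $(y-1)_+=y-\min\{y,1\}$, dominated convergence gives, as $x\to\infty$,
\begin{equation}\label{eq:u}
u_\theta(x)=\sigma_\theta x-c_\theta+o(1),\qquad\sigma_\theta=1+\sum_k\frac{\theta_k2^{-k}}{X_k},\quad c_\theta=\sum_k\theta_k2^{-k}.
\end{equation}
Flipping $\theta_k$ leaves $u_\theta$ unchanged on $[0,X_k]$, and changes it by exactly $2^k$ at $Y_k=(4^k+1)X_k$. We use three families:
\[
\begin{array}{lcccc}
 & v_\theta(r) & X_k & a_k & \|\zz_k\|\\[2pt]
\text{(i), heavy tails} & u_\theta(\log_+r)+d\log_+r & 2\log n_k & e^{X_k} & e^{Y_k}\\[2pt]
\text{(i), light tails} & u_\theta(r^\gamma) & 2\log n_k & X_k^{1/\gamma} & Y_k^{1/\gamma}\\[2pt]
\text{(ii)} & \exp(u_\theta(\log_+r)) & \log(2\log n_k) & e^{X_k} & e^{Y_k}
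\end{array}
\]
The bounds $x\le u_\theta(x)\le2x$ keep $\log Z_\theta$ bounded. By \eqref{eq:u}, the first family satisfies Assumption~\ref{a:ht} with $s=\sigma_\theta$. The second satisfies Assumption~\ref{a:exp} with the single term $\sigma_\theta r^\gamma$ and with $\ell$ tending to a positive constant. The third satisfies Assumption~\ref{a:lt} with $\gamma=\sigma_\theta$ and $\Lambda^\star=e^{-c_\theta}$.

In each family $u_\theta(x)\ge x$ gives $\mathbb P_\theta(R>a_k)\le n_k^{-2+o(1)}$, which proves (a). In each family $\|\zz_k\|$ is at least a positive power of $\log n_k$, so $\zz_k\in\cT_{n_k}$ for large $k$. In the first two,
\[
-\log f_\theta(\zz_k)\le(2+d)Y_k+O(1)\le8^k\log n_k
\]
for large $k$, and in the third,
\[
-\log f_\theta(\zz_k)\le(2\log n_k)^{2(4^k+1)}+O(1)\le(\log n_k)^{8^k}.
\]
This proves (b). Finally, the flip changes $v_\theta(\|\zz_k\|)$ by the amount $2^k$ in the first two families, and by the factor $\exp(2^k)$ in the third, where $v_\theta(\|\zz_k\|)\to\infty$. This proves (c).

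\smallskip
\noindent\textbf{Part (iii).} Take $n_k=10^k$, $X_k=\frac{1+\kappa}2\log n_k$ and
\[
v_\theta(r)=r^\gamma+3\sum_{k\ge1}\theta_k\bigl(1-|r^\gamma-X_k|\bigr)_+,\qquad a_k=(X_k-1)^{1/\gamma},\qquad\|\zz_k\|=X_k^{1/\gamma}.
\]
The summands have disjoint supports, so $0\le v_\theta(r)-r^\gamma\le3$. Thus $\mathbb P_\theta(R>a_k)$ and $f_\theta(\zz_k)$ both equal $n_k^{-(1+\kappa)/2+o(1)}$, which gives (a) and (b). The flip changes $v_\theta(\|\zz_k\|)$ by $3$, and $Z_\theta/Z_{\theta^k}\to1$, which gives (c).

\smallskip
\noindent\textbf{Part (iv).} Consider the statistic
\[
T_n=\limsup_{j\to\infty}\frac{-\log\tilde f_n(j\pphi_0)}{\log j}-d .
\]
If $f$ has index $s$ and $\sup_{\cT_n}|f/\tilde f_n-1|\le1/2$, then $T_n=s$. So convergence in probability implies $\mathbb P(T_n=s)>0$ for some $n$. Let $\mu_n$ be the product of Lebesgue measure on $\mathbb R^{dn}$ and the law of the estimator's random seed. The joint law of sample and seed is absolutely continuous with respect to $\mu_n$, so $\mu_n(T_n=s)>0$. The measure $\mu_n$ is $\sigma$-finite and does not depend on $f$, and the sets $\{T_n=s\}$ are disjoint. Hence only countably many $s$ qualify for each $n$, and so only countably many in all. For light tails, repeat the argument with $T_n=\limsup_j\log|\log\tilde f_n(j\pphi_0)|/\log j$.\qed

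\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:sphere}:} Choose $\pphi_\pm$ with $\Lambda^\star(\pphi_\pm)=\lambda_\pm$. We have $\log\mathbb P(R>t)\sim-\lambda_-t^\gamma$. The upper bound follows by integrating Assumption~\ref{a:lt}, and the lower bound by restricting to the cell $\cC((t+\sqrt d)\pphi_-,1)$. Hence $\bar t_n^{\,\gamma}\sim(q/\lambda_-)\log n$. Choose $\lambda\in(\lambda_-/q,\lambda_+)$. Then
\[
\varepsilon_n:=\mathbb P\bigl(R>\bar t_n,\ \Lambda^\star(\Pphi)>\lambda\bigr)\le n^{-q\lambda/\lambda_-+o(1)}=o(1/n).
\]
Obtain $f'$ by multiplying $f(r\pphi)$ by $\exp\bigl(-r^\gamma(\Lambda^\star(\pphi)-\lambda)_+\bigr)$ and spreading the removed mass uniformly over $\cE\cap\{\|\zz\|\le1\}$. This density satisfies Assumption~\ref{a:lt} with limit $\Lambda^\star+(\Lambda^\star-\lambda)_+$.

The laws of the sequence $(\XX_i\mathbf 1\{\|\XX_i\|>\bar t_n\})_{i\le n}$ under $f$ and $f'$ differ by at most $n\varepsilon_n\to0$ in total variation. At $\zz_n=\bar t_n\pphi_+\in\cT_n$ both densities eventually exceed $\exp(-(\log n)^2)$, while
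\[
\frac{\log f'(\zz_n)}{\log f(\zz_n)}\to2-\frac{\lambda}{\lambda_+}>1 .
\]
An estimator based on this sequence that is log-consistent at $\zz_n$ under $f$ is therefore not log-consistent there under $f'$.\qed

\end{document}
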